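# Off-policy control without off-policy evaluation: A non-asymptotic analysis under compatible function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control in reinforcement learning (RL) from the episodes of one unknown behavior policy. We assume that the policy class, which may be nonlinear, contains the behavior policy and satisfies the compatible function approximation condition used in on-policy analyses of global convergence. We show that $\tilde O((1+C)H^5d/\epsilon^2)$ episodes then suffice to find a globally $\epsilon$-optimal policy. Here $H$ bounds the mean episode length, $d$ is the number of parameters, and $C$ measures how well the data cover one near-optimal policy. The algorithm uses no importance weights and no class of value functions or density ratios, and it observes only the total reward of each episode. The dependence on $C$, $d$ and $\epsilon$ is optimal up to logarithms. Under the same assumptions, estimating the value or the gradient of a given policy can require $2^{\Omega(H)}$ episodes. Our guarantee is statistical: the algorithm is not computationally efficient.

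## 1 Introduction

In off-policy control, the learner must find a good policy from episodes generated by a fixed behavior policy. Vijayan and Prashanth [1] approach this problem by evaluating perturbed policies with importance sampling (IS) and forming a smoothed functional estimate of the gradient. They study convergence to a stationary point, and ask whether off-policy methods converge globally under assumptions such as those of Liu et al. [2].

The horizon is the main obstacle. The bounds in [1] involve an almost sure Lipschitz constant of the IS estimate. This constant can be exponential in the horizon, and it need not exist when episodes have unbounded length. For example, take one state, two actions, unit rewards and termination probability $0.1$ per step. If the behavior policy is uniform and the target policy is $(0.9,0.1)$, the second moment of the undiscounted IS estimate is at least $\sum_t 0.9^t\,1.64^{t+1}=\infty$.

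The central assumption of [2] is *compatible function approximation* [3, 4, 5]: the advantage function of each policy in the class is close to a linear combination of that policy's own score functions. On-policy algorithms estimate this combination from fresh episodes of each iterate. An off-policy learner has no such episodes.

Results on offline RL give reason to doubt that such an assumption suffices. Realizability and coverage are not enough when the data are isolated transitions [6, 7]. They are not enough with complete episodes either, if only the target policy or the optimal policy is realizable [8, 9]. Positive results add Bellman completeness [10], realizable density ratios [11], or a stronger notion of coverage [12, 13].

The closest earlier work is by Tkachuk et al. [14, 15], who build on the state-skipping technique of [16]. They show that episodes suffice when the action values of *every* policy of the MDP are linear in known features. Zheng [17] gives a computationally efficient algorithm in that setting. State skipping relies on modifying policies arbitrarily at individual states. Compatibility says nothing about such policies, and its features change with the policy.

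We show that compatibility nevertheless suffices, provided the behavior policy belongs to the class. Table 1 compares the assumptions. Our conclusions are the following.

(i) Off-policy control has polynomial sample complexity for nonlinear compatible classes, with coverage of a single policy (Theorem 1, Corollary 1). The Fisher matrix may be singular. If it is non-degenerate, as assumed in [2], no separate coverage condition is needed (Corollary 2).

(ii) Under the same assumptions, off-policy evaluation and gradient estimation can require exponentially many episodes (Theorem 2). So the guarantee cannot be obtained by estimating the objective uniformly and then optimizing the estimate.

(iii) If the behavior policy lies outside the class, control can be exponentially hard even with exact compatibility and a non-degenerate Fisher matrix (Theorem 2).

**Table 1.** Assumptions under which off-policy control is polynomial in the horizon.

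| Reference | What must be represented | Coverage |
|---|---|---|
| [10] | Action values and their Bellman backups | One policy |
| [11] | A value function and a density ratio | One policy |
| [14, 15] | Action values of all policies, linearly | All policies |
| [17] | Action values of all deterministic policies, linearly | All policies, or feature covariance |
| This paper | The behavior policy, and each class member's advantage through its own score | One policy |

Our main observation is that compatibility makes policy improvement *reversible* within the class. Suppose a perturbation of a near-optimal policy encodes an incorrect critic. Running natural policy gradient backward from that perturbation leads to a class member near the behavior policy. Its log-likelihood ratio is a test function that exposes the incorrect critic.

The other ingredients are known. We use potential-based shaping [18], the reading of log-ratios of policies as rewards [19], and the identification of the natural gradient flow with the entropy regularization path [20]. Our moment conditions are a form of Robins's G-estimation [21]. The offset test and the pessimistic selection rule follow [22] and [10].

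Section 2 formulates the problem and Section 3 gives the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2 Problem formulation

The MDP has finite state and action spaces, a fixed start state $S_0$ and a terminal state $0$, reached at a random time $T$. The law of $(R_{t+1},S_{t+1})$ given the past depends only on $(S_t,A_t)$. Rewards lie in $[-1,1]$ and have mean $r(s,a)$. We do not discount. A discounted problem reduces to this one by cutting episodes at independent geometric times.

Policies are stationary. Let $\rho^\pi(s,a)$ be the expected number of visits to $(s,a)$ under $\pi$, and write $\langle\rho,f\rangle=\sum_{s,a}\rho(s,a)f(s,a)$. The objective is
$$J(\pi)=\langle\rho^\pi,r\rangle,\qquad J^*=\max_\pi J(\pi),$$
where the maximum is over all policies. For a function $V$ of the state with $V(0)=0$, let $PV(s,a)$ be its expected value at the next state. The advantage function of $\pi$ is $A^\pi=r+PV^\pi-V^\pi$, where $V^\pi$ is its value function.

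The learner knows a class $\{\pi_\theta:\theta\in\Theta\}$ of strictly positive policies, where $\Theta\subset\mathbb R^d$ is the closed ball of radius $R$ about the origin. It receives $m$ independent episodes of an unknown policy $b$. An episode $\omega$ reveals its states, its actions and its total reward $Y=\sum_{t<T}R_{t+1}$.

We write $\widehat{\mathbb E}$ for the average over these episodes, and
$$f[\omega]=\sum_{t<T}f(S_t,A_t),\qquad \|f\|_b^2=\langle\rho^b,f^2\rangle,\qquad D(\pi,\pi')=\|\log\pi-\log\pi'\|_\infty .$$
The centering of $u$ under $\pi$ is $[u]_\pi(s,a)=u(s,a)-\sum_{a'}\pi(a'|s)u(s,a')$.

For $\tau\ge0$, let $b_\tau$ be the KL-regularized optimal policy, constructed in Section 5.1. It maximizes
$$\tau J(\pi)-\langle\rho^\pi,\log(\pi/b)\rangle. \tag{1}$$
Thus $b_0=b$, and $J(b_\tau)\to J^*$ as $\tau\to\infty$.

## 3 Off-policy control algorithm

Call $f$ and $g$ *equivalent*, written $f\sim g$, if $f-g=PV-V$ for some $V$. In that case $\langle\rho^\pi,f-g\rangle=-V(S_0)$ for every $\pi$, so
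$$f\sim g\quad\Longrightarrow\quad\langle\rho^\pi-\rho^b,f\rangle=\langle\rho^\pi-\rho^b,g\rangle. \tag{2}$$

As in [1], we perturb the policy parameter. However, we take finite differences of log-probabilities rather than of values. Suppose a perturbation $\theta'$ of $\theta$ makes $f=\mu^{-1}\log(\pi_\theta/\pi_{\theta'})$ equivalent to $r$. The quantity $\langle\rho^{\pi_\theta},f\rangle$ is a weighted sum of KL divergences and is nonnegative. Hence (2) gives
$$J(\pi_\theta)-J(b)\ \ge\ -\langle\rho^b,f\rangle .$$
The right side is an expectation under $b$ and can be estimated without reweighting.

Since the correct perturbation is unknown, we test candidates. Given finite grids $\Theta_0,\dots,\Theta_3\subset\Theta$, the candidates and the test functions are
$$\mathcal F(\theta)=\Big\{\tfrac1\mu\log\tfrac{\pi_\theta}{\pi_{\theta'}}:\ \theta'\in\Theta_2,\ \|\theta'-\theta\|\le\varrho,\ D(\pi_\theta,\pi_{\theta'})\le3H\mu\Big\},$$
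$$\mathcal U=\Big\{\tfrac1\mu\log\tfrac{\pi_{\theta''}}{\pi_{\theta^0}}:\ \theta''\in\Theta_3,\ \theta^0\in\Theta_0,\ D(\pi_{\theta''},\pi_{\theta^0})\le12H^2\mu\Big\}.$$
If $f\sim r$, the residual $Y-f[\omega]$ is uncorrelated with $[u]_b[\omega]$ for every $u$ (Lemma 3). With an estimate $\hat b$ of $b$, we measure violations of this condition by
$$\widehat M(u,f)=\widehat{\mathbb E}\Big[\hat\psi[\omega]\,\big(Y-f[\omega]\big)-\tfrac12(\hat\psi^2)[\omega]\Big],\qquad\hat\psi=[u]_{\hat b}. \tag{3}$$

**Algorithm 1: OffP-PLR (pessimistic log-ratios)**

1. **Input:** $m$ episodes, grids $\Theta_0,\dots,\Theta_3$, and constants $H,\mu,\varrho,\beta$.
2. Let $\hat b$ maximize $\widehat{\mathbb E}\,(\log\pi)[\omega]$ over $\{\pi_\theta:\theta\in\Theta_0\}$.
3. Accept a function $f$ if $\max_{u\in\mathcal U}\widehat M(u,f)\le\beta$.
4. For each $\theta\in\Theta_1$, let $\hat I(\theta)$ be the minimum of $-\widehat{\mathbb E}f[\omega]$ over accepted $f\in\mathcal F(\theta)$. If none is accepted, set $\hat I(\theta)=-\infty$.
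5. **Output:** $\hat\theta\in\arg\max_{\theta\in\Theta_1}\hat I(\theta)$.

## 4 Main results

We use four assumptions.

**(A1)** Under every policy and from every state, the expected time to termination is at most $H$.

**(A2)** For all $s,a$, the function $\log\pi_\theta(a|s)$ is continuously differentiable on $\Theta$, with $\|\nabla\log\pi_\theta(a|s)\|\le L$ for some $L\ge1$.

**(A3)** For every $\theta\in\Theta$ there is $w(\theta)$ with $\|w(\theta)\|\le W$ and $\|A^{\pi_\theta}-w(\theta)^\top\nabla\log\pi_\theta\|_\infty\le\eta$.

**(A4)** $b=\pi_{\theta_b}$ for some unknown $\theta_b$ with $\|\theta_b\|\le R_0$.

Assumption (A1) is a quantitative properness condition, and it holds in finite-horizon and discounted problems. Assumption (A3) is compatibility. We measure its error uniformly, which is stronger than the mean-square conditions of [2, 5].

**Definition 1 (Coverage).** Let $\psi_\theta=[\log(\pi_\theta/b)]_b$. For a policy $\nu$, let $C(\nu)$ be the smallest nonnegative constant such that
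$$\langle\rho^\nu,\psi_\theta\rangle^2\le C(\nu)\,\|\psi_\theta\|_b^2\qquad\text{for all }\theta\in\Theta\text{ with }D(\pi_\theta,b)\le1.$$

By the Cauchy–Schwarz inequality, $C(\nu)\le H\|\rho^\nu/\rho^b\|_\infty$. It can be much smaller. For a log-linear class, $\psi_\theta=(\theta-\theta_b)^\top\nabla\log\pi_{\theta_b}$. Hence $C(\nu)\le x^\top F(\theta_b)^{+}x$, where $x=\langle\rho^\nu,\nabla\log\pi_{\theta_b}\rangle$ and
$$F(\theta)=\langle\rho^{\pi_\theta},\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top\rangle$$
is the Fisher matrix. Only one direction in feature space then needs to be covered.

Fix $\delta\in(0,1)$ and $\bar\tau\ge1$, and let $R=R_0+3W\bar\tau$. Set
$$\begin{aligned}
&\xi=\frac1{288H^4Lm},\qquad\zeta=2H\bar\tau\eta+L\xi,\qquad\mu=\frac{\sqrt\zeta}{H^2},\qquad\varrho=W\mu+\xi,\\
&\iota=5d\log\Big(1+\frac{2R}\xi\Big)+\log\frac{12}\delta,\qquad\kappa=\Big\lceil2\log_2\frac{4m}\delta\Big\rceil,\\
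&\Lambda=\frac{H^5\kappa^3\iota}m,\qquad\beta=c_1\Lambda+H^7\zeta,
\end{aligned} \tag{4}$$
where $c_1$ is the absolute constant of Lemma 4. Let $\Theta_i$ be a $\xi$-net of the ball of radius $R_0+iW\bar\tau$, contained in that ball and of size at most $(1+2R/\xi)^d$. Below, $c$ denotes an absolute constant that may change from line to line.

**Theorem 1 (OffP-PLR).** *Assume (A1)–(A4) and use the parameters (4). With probability at least $1-\delta$, for all $\tau\in[0,\bar\tau]$ and all policies $\nu$,*
$$J(b_\tau)-J(\pi_{\hat\theta})\le c\Big(1+\sqrt{C(\nu)}\Big)\Big(\sqrt\Lambda+H^4\sqrt{\bar\tau\eta}\Big)+cH^2\|\rho^\nu-\rho^{b_\tau}\|_1 .$$

*Proof.* See Section 5.1.

The last term vanishes for $\nu=b_\tau$. The algorithm does not need to know any coverage coefficient, and it competes with every regularization level at once. If the optimal policy is poorly covered, it still competes with the part of the regularization path that is covered.

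**Corollary 1 (Global optimality).** *Assume (A1)–(A4) with $\eta=0$. Let $\epsilon\in(0,1]$, let $b_{\min}$ be a lower bound on $b$, and put $K_b=H\log(e/b_{\min})$. In each case below,*
$$m=\tilde O\big((1+C)H^5d/\epsilon^2\big)$$
*episodes suffice for $J^*-J(\pi_{\hat\theta})\le\epsilon$ with probability at least $1-\delta$.*

*(i) $\bar\tau=2K_b/\epsilon$ and $C=C(b_{\bar\tau})$.*

*(ii) Each state has a unique optimal action, with action gap at least $\Delta\in(0,1]$; $\bar\tau=cH^3K_b/(\epsilon\Delta)$; and $C=C(\pi^*)$ for the optimal policy $\pi^*$.*

*The quantities $L,W,R_0,K_b,1/\Delta$ and $1/\delta$ enter only through logarithms.*

**Corollary 2 (Fisher non-degenerate classes).** *In the setting of Theorem 1, suppose also that $\log\pi_\theta$ is twice continuously differentiable, with $\|\nabla^2\log\pi_\theta\|\le L_2$ and $F(\theta)\succeq\lambda I$ on $\Theta$. Suppose that $2\varrho L_2<\sqrt{\lambda/H}$ and $28H^3L_2\mu<\lambda$. Then, with probability at least $1-\delta$,*
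$$J^*-J(\pi_{\hat\theta})\le c\Big(1+\frac{HL}{\sqrt\lambda}\Big)\Big(\sqrt\Lambda+H^4\sqrt{\bar\tau\eta}\Big)+\frac{K_b}{\bar\tau}.$$

*Proof.* Both corollaries are proved in Section 5.1.

**Remark 1.** The last two conditions of Corollary 2 hold once $1/m$ and $\bar\tau\eta$ are below an inverse polynomial in $H,W,L_2$ and $1/\lambda$. For small $\eta>0$, choosing $\bar\tau=\eta^{-1/3}$ gives an error floor of order $\eta^{1/3}$. This is weaker than the linear dependence of on-policy bounds.

**Remark 2.** Suppose the horizon is $H$, all action values are linear in $p$ bounded features $\phi$ per stage with bounded weights, and $b$ is known. Then $\pi_\theta\propto b\,e^{\theta^\top\phi}$ satisfies (A2)–(A4) with $d=pH$. Under all-policy concentrability $C_0$, Corollary 1 gives $\tilde O(C_0H^7p/\epsilon^2)$ episodes. The bound in [15] is $\tilde O(C_0^3H^7p^3/\epsilon^2)$, although it does not require $b$ to be known.

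**Theorem 2 (Lower bounds).** *The following hold for all algorithms, even if $b$ is known and every reward is observed.*

*(i) **Rate.** Let $C\ge2$ and $m\ge dC$. There is a family of MDPs satisfying (A1)–(A4) with $H=2$, $\eta=0$ and $\sup_\nu C(\nu)\le C$ on which the worst-case expected suboptimality is at least $\frac1{12}\sqrt{dC/m}$.*

*(ii) **Evaluation.** Let $H\ge4$ be an integer. There are a class with $d=3$ and two MDPs that satisfy (A1)–(A4) for every $R$, with $\eta=0$ and $b$ uniform on two actions. The quantities $L$, $W$ and $\sup_\nu C(\nu)$ are bounded by absolute constants. There is a parameter $\theta^\dagger$ of norm $O(H)$ such that, for $m\le2^H/4$, every estimator of $J(\pi_{\theta^\dagger})$ errs by more than $1/100$ with probability at least $3/8$ in one of the MDPs. The same holds for $\nabla_\theta J(\pi_{\theta^\dagger})$.*

*(iii) **Behavior outside the class.** Let $H\ge2$ be an integer. There are a class with $d=1$ and two MDPs that satisfy (A1)–(A3) with $\eta=0$, $L=W=1$ and $F(\theta)\ge1/25$ on $\Theta$. The class contains a $0.05$-optimal policy for each MDP. From $m\le2^H/4$ episodes of the uniform policy, the expected suboptimality is at least $3/8$ in one of them.*

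*Proof.* See Section 5.2.

## 5 Convergence analysis

### 5.1 Analysis of OffP-PLR

The first lemma collects standard facts about the soft Bellman equation.

**Lemma 1.** *For every function $f(s,a)$ there is a unique positive policy $\mathcal N(f)$ with $\log\mathcal N(f)\sim f$. It maximizes $\langle\rho^\pi,f-\log\pi\rangle$, and*
$$D(\mathcal N(f),\mathcal N(g))\le2H\|f-g\|_\infty .$$

*Proof.* Let $h(s)\le H$ be the largest expected time to termination from $s$. All policies are proper, so the Bellman equation [23, Chapter 2] gives $1+Ph(s,a)\le h(s)$. In particular, $Ph\le(1-1/H)h$. The monotone operator
$$\mathcal T_fV(s)=\log\sum_a\exp\big(f(s,a)+PV(s,a)\big)$$
is therefore a contraction in the norm $\max_s|V(s)|/h(s)$. Let $V_f$ be its fixed point. The function $\exp(f+PV-V)$ is a policy exactly when $V=\mathcal T_fV$. This proves existence and uniqueness.

For any $\pi$,
$$\langle\rho^\pi,f-\log\pi\rangle=V_f(S_0)-\big\langle\rho^\pi,\log(\pi/\mathcal N(f))\big\rangle\le V_f(S_0),$$
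with equality at $\pi=\mathcal N(f)$.

Finally, let $x=\|f-g\|_\infty$. Since $f+xPh\le g+xh$, we have $\mathcal T_f(V_g+xh)\le V_g+xh$. Iterating gives $V_f\le V_g+xh$, and by symmetry $|V_f-V_g|\le xh$. The two log-policies thus differ by at most $x(1+Ph+h)\le2Hx$. ∎

For real $\tau$, define $\Phi_\tau\pi=\mathcal N(\log\pi+\tau r)$ and $b_\tau=\Phi_\tau b$. By Lemma 1, $b_\tau$ maximizes (1), and
$$\Phi_\tau\Phi_{\tau'}=\Phi_{\tau+\tau'},\qquad D(\Phi_\tau\pi,\pi)\le2H|\tau|,\qquad D(\Phi_\tau\pi,\Phi_\tau\pi')\le2H\,D(\pi,\pi'). \tag{5}$$
The last bound does not grow with $|\tau|$. Next, we show that the class is approximately closed under $\Phi_\tau$ for both signs of $\tau$.

**Lemma 2.** *Let $\|\theta\|\le R_0+iW\bar\tau$ with $i\in\{0,1,2\}$. There is a $W$-Lipschitz curve $\theta(\cdot)$ on $[-\bar\tau,\bar\tau]$ with $\theta(0)=\theta$ and*
$$D(\pi_{\theta(\tau)},\Phi_\tau\pi_\theta)\le2H\bar\tau\eta .$$
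*The point $\vartheta\in\Theta_{i+1}$ nearest to $\theta(\tau)$ satisfies $D(\pi_\vartheta,\Phi_\tau\pi_\theta)\le\zeta$.*

*Proof.* Fix a sign and let $x=\pm\bar\tau/n$. Set $\theta_0=\theta$ and $\theta_{k+1}=\theta_k+x\,w(\theta_k)$ for $k<n$. These points lie in $\Theta$. By (A3) and the uniform continuity of the score,
$$\big\|\log\pi_{\theta_{k+1}}-\log\pi_{\theta_k}-xA^{\pi_{\theta_k}}\big\|_\infty\le|x|(\eta+o(1)),$$
uniformly in $k$ as $n\to\infty$. Every advantage function is equivalent to $r$. Summing over the steps gives
$$\log\pi_{\theta_k}\sim\log\pi_\theta+kx\,r+e_k,\qquad\|e_k\|_\infty\le\bar\tau(\eta+o(1)).$$
Lemma 1 yields $D(\pi_{\theta_k},\Phi_{kx}\pi_\theta)\le2H\bar\tau(\eta+o(1))$.

The piecewise linear interpolations of these points are $W$-Lipschitz, so a subsequence converges uniformly. By (5), $\Phi_\tau\pi_\theta$ is continuous in $\tau$, and the limit is the required curve. Rounding to the grid adds at most $L\xi$. ∎

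Let $Q_g(s,a)$ be the expected sum of $g$ when the episode starts at $(s,a)$ and then follows $b$. Define $\Gamma(\psi,g)=\langle\rho^b,\psi\,Q_g\rangle$.

**Lemma 3.** *Let $\psi=[u]_b$. Then $\mathbb E_b\big[\psi[\omega](Y-f[\omega])\big]=\Gamma(\psi,r-f)$ for every $f$. Moreover,*
$$\Gamma(\psi,g)=0\ \text{ if }g\sim0,\qquad\Gamma(\psi,\psi)=\|\psi\|_b^2,\qquad|\Gamma(\psi,g)|\le H^{3/2}\|\psi\|_b\|g\|_\infty .$$

*Proof.* The episode length has geometric tails by (A1), so the product may be expanded term by term. Given the history up to $S_t$, the variable $\psi(S_t,A_t)$ has mean zero. Its products with residuals from earlier steps therefore have mean zero. The sum of the residuals from step $t$ onward has conditional mean $Q_{r-f}(S_t,A_t)$. This proves the first identity.

If $g=PV-V$, then $Q_g(s,a)=-V(s)$ does not depend on $a$, so $\Gamma(\psi,g)=0$. Since $\psi$ is centered, $Q_\psi=\psi$. The last bound follows from the Cauchy–Schwarz inequality, $\|Q_g\|_\infty\le H\|g\|_\infty$ and $\|\rho^b\|_1\le H$. ∎

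**Lemma 4.** *Suppose $\iota\le m$. There is an absolute constant $c_1$ such that the following holds with probability at least $1-\delta$. For all $u\in\mathcal U$ and $f\in\bigcup_{\theta\in\Theta_1}\mathcal F(\theta)$, with $\psi=[u]_b$,*
$$\big|\widehat{\mathbb E}f[\omega]-\langle\rho^b,f\rangle\big|\le c_1\sqrt\Lambda, \tag{6}$$
$$\Big|\widehat M(u,f)-\Gamma(\psi,r-f)+\tfrac12\|\psi\|_b^2\Big|\le\tfrac14\|\psi\|_b^2+c_1\Lambda. \tag{7}$$

*Proof.* **Step 1: a uniform deviation bound.** By (A1), Markov's inequality and the Markov property, $\mathbb P(T>k\lceil2H\rceil)\le2^{-k}$. Put $\bar T=\kappa\lceil2H\rceil\le3H\kappa$. Then $\mathbb P(T>\bar T)\le(\delta/4m)^2$, so with probability at least $1-\delta/4$ no episode is longer than $\bar T$. The Cauchy–Schwarz inequality also gives
$$\mathbb E\big[T^j\mathbf 1\{T>\bar T\}\big]\le cH^j/m,\qquad j=1,2. \tag{8}$$

For a statistic $X$ of one episode, let $\bar X=X\mathbf 1\{T\le\bar T\}$. Apply Bernstein's inequality to $\bar X$. When no episode is longer than $\bar T$, and outside an event of probability $2e^{-\iota}$,
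$$|\widehat{\mathbb E}X-\mathbb EX|\le\sqrt{\frac{2\iota\,\mathbb E\bar X^2}m}+\frac{2\iota\|\bar X\|_\infty}m+\mathbb E|X-\bar X|. \tag{9}$$

Let $q_\pi(s)=\sum_a\big(\sqrt{\pi(a|s)}-\sqrt{b(a|s)}\big)^2\le2$. We require (9) for
$$f[\omega],\qquad q_\pi[\omega],\qquad([u]_\pi^2)[\omega],\qquad[u]_\pi[\omega]\,(Y-f[\omega]),$$
for all $f$, all $u$ and all $\pi$ with parameter in $\Theta_0$. With $n=(1+2R/\xi)^d$, there are at most $4n^5$ such statistics.

We also use the usual likelihood argument [24]. Since $\sum_ab\sqrt{\pi/b}=1-q_\pi/2\le e^{-q_\pi/2}$, the running product of $\sqrt{\pi/b}\,e^{q_\pi/2}$ over the observed steps is a nonnegative supermartingale. Hence, outside an event of probability $e^{-\iota}$,
$$\widehat{\mathbb E}\,(\log(\pi/b))[\omega]+\widehat{\mathbb E}\,q_\pi[\omega]\le2\iota/m. \tag{10}$$

The total failure probability is at most $\delta/4+9n^5e^{-\iota}=\delta$. We work on the complementary event and use
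$$\|f\|_\infty\le3H,\qquad\|[u]_\pi\|_\infty\le24H^2,\qquad|Y-f[\omega]|\le4HT.$$
For $X=f[\omega]$, (8) and (9) give (6).

**Step 2: the behavior estimate.** Some point of $\Theta_0$ defines a policy within distance $L\xi\le1/m$ of $b$. Since $\hat b$ maximizes the likelihood, $\widehat{\mathbb E}(\log(\hat b/b))[\omega]\ge-\bar T/m$. Write $q=q_{\hat b}$ and $\varepsilon_b=\langle\rho^b,q\rangle$. By (10), $\widehat{\mathbb E}q[\omega]\le(2\iota+\bar T)/m$. For $X=q[\omega]$ we have $\bar X\le2\bar T$ and $\mathbb E\bar X^2\le2\bar T\varepsilon_b$. Solving (9) for $\varepsilon_b$ gives
$$\varepsilon_b\le c\bar T\iota/m. \tag{11}$$

The difference $z=\hat\psi-\psi=-\sum_a(\hat b-b)\psi$ depends only on the state, and $|z|\le24H^2$. Writing $\hat b-b=2\sqrt b(\sqrt{\hat b}-\sqrt b)+(\sqrt{\hat b}-\sqrt b)^2$, we obtain
$$|z(s)|\le2\sqrt{q(s)}\Big(\sum_ab(a|s)\psi(s,a)^2\Big)^{1/2}+24H^2q(s).$$
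Consequently,
$$\langle\rho^b,|z|\rangle\le2\sqrt{\varepsilon_b}\|\psi\|_b+24H^2\varepsilon_b,\qquad\|\hat\psi\|_b^2-\|\psi\|_b^2=\|z\|_b^2\le cH^4\varepsilon_b\le c\Lambda. \tag{12}$$

**Step 3: the test statistic.** Expectations here are over a fresh episode, with $\hat b$ held fixed. Let $X_1=\hat\psi[\omega](Y-f[\omega])$ and $X_2=(\hat\psi^2)[\omega]$. Then
$$|\bar X_1|\le cH^3\bar T^2,\qquad\bar X_1^2\le16H^2\bar T^3X_2,\qquad\bar X_2\le cH^4\bar T,\qquad\mathbb EX_2=\|\hat\psi\|_b^2 .$$
By (8), (9) and (12), both empirical means are within $c\sqrt\Lambda\|\psi\|_b+c\Lambda$ of their expectations. Next,
$$\begin{aligned}
|\mathbb EX_1-\Gamma(\psi,r-f)|&\overset{(a)}=\big|\mathbb E\big[z[\omega](Y-f[\omega])\big]\big|\\
&\overset{(b)}\le4H\bar T\langle\rho^b,|z|\rangle+cH^5/m\\
&\overset{(c)}\le c\sqrt\Lambda\|\psi\|_b+c\Lambda .
\end{aligned}$$
Here (a) uses Lemma 3, (b) uses (8), and (c) uses (11) and (12). Also $|\mathbb EX_2-\|\psi\|_b^2|\le c\Lambda$ by (12). Adding these errors and using $c\sqrt\Lambda\|\psi\|_b\le\frac14\|\psi\|_b^2+c^2\Lambda$ proves (7). ∎

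#### Proof of Theorem 1

Two values of $J$ differ by at most $2H$. The claim is therefore immediate if $\iota>m$ or $2H\bar\tau\eta>1/(288H^4)$, and we exclude these cases. Put $\alpha=H^2\sqrt\zeta$. Then
$$\alpha\le\tfrac1{12},\qquad\zeta/\mu=H^4\mu=\alpha,\qquad12H^2\mu\le1,\qquad\beta=c_1\Lambda+H^3\alpha^2 .$$
We work on the event of Lemma 4.

We will use the following bound, valid in each state whenever $D(\pi,\pi')\le1$:
$$0\le\sum_a\pi\log(\pi/\pi')\le D(\pi,\pi')^2. \tag{13}$$
To see the upper bound, average $e^x\le1+x+x^2$ under $\pi$, with $x=\log(\pi'/\pi)$.

**Step 1: $\hat I(\theta)$ is an approximate lower bound on the improvement.** Fix $\theta\in\Theta_1$. Lemma 2 gives $\theta'\in\Theta_2$ with $\|\theta'-\theta\|\le\varrho$ and $D(\pi_{\theta'},\Phi_{-\mu}\pi_\theta)\le\zeta$. By (5), $D(\pi_\theta,\pi_{\theta'})\le2H\mu+\zeta\le3H\mu$. Hence $f_\theta=\mu^{-1}\log(\pi_\theta/\pi_{\theta'})$ belongs to $\mathcal F(\theta)$.

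Since $\log\Phi_{-\mu}\pi_\theta\sim\log\pi_\theta-\mu r$, we have $r-f_\theta\sim e$ for some $e$ with $\|e\|_\infty\le\alpha$. For every $u\in\mathcal U$, Lemma 3 and (7) give
$$\widehat M(u,f_\theta)\le H^{3/2}\alpha\|\psi\|_b-\tfrac14\|\psi\|_b^2+c_1\Lambda\le\beta .$$
So $f_\theta$ is accepted, and
$$J(\pi_\theta)-J(b)\overset{(a)}=\langle\rho^{\pi_\theta}-\rho^b,f_\theta+e\rangle\overset{(b)}\ge-\langle\rho^b,f_\theta\rangle-2H\alpha\overset{(c)}\ge\hat I(\theta)-c\sqrt\beta. \tag{14}$$
Here (a) is (2), (b) uses $\langle\rho^{\pi_\theta},f_\theta\rangle\ge0$, and (c) uses (6).

**Step 2: the backward flow supplies a test function.** Fix $\tau\in[0,\bar\tau]$. Lemma 2 applied at $\theta_b$ gives $\tilde\theta\in\Theta_1$ with $D(\pi_{\tilde\theta},b_\tau)\le\zeta$. Let $f=\mu^{-1}\log(\pi_{\tilde\theta}/\pi_{\theta'})$ be any accepted member of $\mathcal F(\tilde\theta)$. At least one exists by Step 1.

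Consider $\pi^\circ=\Phi_{\mu-\tau}\pi_{\theta'}$. Since $\log b_\tau\sim\log b+\tau r$,
$$\log\pi^\circ-\log b\ \sim\ \log\frac{\pi_{\theta'}}{b_\tau}+\mu r\ =\ \mu(r-f)+\log\frac{\pi_{\tilde\theta}}{b_\tau}. \tag{15}$$
The right side has norm at most $\mu+3H\mu+\zeta\le5H\mu$. Lemma 1 therefore gives $D(\pi^\circ,b)\le10H^2\mu$.

Lemma 2 applied at $\theta'$ gives $\theta''\in\Theta_3$ with $D(\pi_{\theta''},\pi^\circ)\le\zeta$. Thus $D(\pi_{\theta''},b)\le11H^2\mu\le1$. Put $\psi^*=\psi_{\theta''}/\mu$, so that $\|\psi^*\|_\infty\le22H^2$. By (13), centering changes $\mu^{-1}\log(\pi_{\theta''}/b)$ by at most $121H^4\mu=121\alpha$. Dividing (15) by $\mu$ now shows that
$$r-f\sim\psi^*+e^*,\qquad\|e^*\|_\infty\le123\alpha. \tag{16}$$

Let $\theta^0\in\Theta_0$ be nearest to $\theta_b$. Then $u=\mu^{-1}\log(\pi_{\theta''}/\pi_{\theta^0})$ belongs to $\mathcal U$, and $\psi=[u]_b$ satisfies $\|\psi-\psi^*\|_\infty\le2\alpha$. Hence
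$$\beta\overset{(a)}\ge\widehat M(u,f)\overset{(b)}\ge\Gamma(\psi,r-f)-\tfrac34\|\psi\|_b^2-c_1\Lambda\overset{(c)}\ge\tfrac14\|\psi\|_b^2-125H^{3/2}\alpha\|\psi\|_b-c_1\Lambda .$$
Here (a) holds because $f$ is accepted, (b) is (7), and (c) uses (16) and Lemma 3. Solving this quadratic inequality gives $\|\psi\|_b\le c\sqrt\beta$, and so
$$\|\psi^*\|_b\le\|\psi\|_b+2\alpha\sqrt H\le c\sqrt\beta. \tag{17}$$

**Step 3: the lower bound is nearly tight at $\tilde\theta$.** We have $D(b_\tau,\pi_{\theta'})\le4H\mu\le1$. By (13),
$$\langle\rho^{b_\tau},f\rangle\le H(\alpha+16H^2\mu)\le17H\alpha .$$
Therefore
$$\begin{aligned}
J(b_\tau)-J(b)&\overset{(a)}=\langle\rho^{b_\tau}-\rho^b,\ f+\psi^*+e^*\rangle\\
&\overset{(b)}\le-\langle\rho^b,f\rangle+\langle\rho^\nu,\psi^*\rangle+22H^2\|\rho^\nu-\rho^{b_\tau}\|_1+cH\alpha\\
&\overset{(c)}\le-\widehat{\mathbb E}f[\omega]+c\big(1+\sqrt{C(\nu)}\big)\sqrt\beta+22H^2\|\rho^\nu-\rho^{b_\tau}\|_1 .
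\end{aligned} \tag{18}$$
Here (a) uses (2) and (16). Step (b) uses $\langle\rho^b,\psi^*\rangle=0$ and the preceding display. Step (c) uses (6), (17) and Definition 1 at $\theta''$.

Minimizing over accepted $f$ replaces $-\widehat{\mathbb E}f[\omega]$ by $\hat I(\tilde\theta)$, which is at most $\hat I(\hat\theta)$. Now apply (14) at $\hat\theta$. The theorem follows because (4) gives $\sqrt\beta\le c(\sqrt\Lambda+H^4\sqrt{\bar\tau\eta})$. ∎

#### Proof of Corollary 1

The penalty in (1) lies in $[0,K_b]$ for every policy. Comparing $b_{\bar\tau}$ with an optimal policy gives
$$J^*-J(b_{\bar\tau})\le K_b/\bar\tau. \tag{19}$$
Case (i) follows from Theorem 1 with $\tau=\bar\tau$ and $\nu=b_{\bar\tau}$.

For case (ii), note that $J^*-J(b_{\bar\tau})=-\langle\rho^{b_{\bar\tau}},A^{\pi^*}\rangle$. By (19), $\rho^{b_{\bar\tau}}$ puts mass at most $K_b/(\bar\tau\Delta)$ on suboptimal actions. For any $g$ with $\|g\|_\infty\le1$,
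$$\langle\rho^{b_{\bar\tau}}-\rho^{\pi^*},g\rangle=\langle\rho^{b_{\bar\tau}},A_g\rangle,$$
where $A_g$ is the advantage of $\pi^*$ for the reward $g$. This function vanishes at optimal actions and is bounded by $2H$. Hence $\|\rho^{b_{\bar\tau}}-\rho^{\pi^*}\|_1\le2HK_b/(\bar\tau\Delta)$. Apply Theorem 1 with $\tau=\bar\tau$ and $\nu=\pi^*$. ∎

#### Proof of Corollary 2

Coverage was used only in (18), at the parameter $\theta''$. We show that this parameter is close to $\theta_b$.

Let $r_0=\sqrt{\lambda/H}/L_2$. The Fisher bound gives $\|v^\top\nabla\log\pi_\theta\|_\infty\ge\sqrt{\lambda/H}\,\|v\|$ for all $v$. By Taylor's theorem, two parameters at distance exactly $r_0$ define policies at distance at least
$$\sqrt{\lambda/H}\,r_0-\tfrac12L_2r_0^2=\frac\lambda{2HL_2}>14H^2\mu .$$

Let $\theta_b(\cdot)$ and $\theta'(\cdot)$ be the curves of Lemma 2 used in Step 2. Compare $\theta'(x)$ with $\theta_b(\tau-\mu+x)$ as $x$ runs from $0$ to $\mu-\tau$. Initially, these parameters are at distance at most $2\varrho<r_0$. By (5), their policies are always at distance at most
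$$2\zeta+2H\,D(\pi_{\theta'},b_{\tau-\mu})\le2\zeta+12H^2\mu\le14H^2\mu .$$
By continuity, the parameter distance never reaches $r_0$. Thus $v=\theta''-\theta_b$ satisfies $\|v\|\le r_0+\xi\le\frac32r_0$.

Centering does not increase $\|\cdot\|_b$. Taylor's theorem and (A2) therefore give
$$\|\psi_{\theta''}\|_b\ge\sqrt\lambda\|v\|-\tfrac12\sqrt HL_2\|v\|^2\ge\tfrac14\sqrt\lambda\|v\|,\qquad|\langle\rho^\nu,\psi_{\theta''}\rangle|\le2HL\|v\|.$$
So $C(\nu)$ may be replaced by $64H^2L^2/\lambda$ in (18). Take $\tau=\bar\tau$ and $\nu=b_{\bar\tau}$, and add (19). ∎

### 5.2 Analysis of the lower bounds

All instances have actions $\{0,1\}$ and policies $\pi_\theta(1|s)=\sigma(\ell_s(\theta))$, where $\sigma$ is the logistic function. Let $g_s(\theta)$ be the value of action $1$ minus the value of action $0$ at $s$ under $\pi_\theta$. The advantage is $(a-\pi_\theta(1|s))g_s$ and the score is $(a-\pi_\theta(1|s))\nabla\ell_s$. Exact compatibility thus amounts to
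$$g_s(\theta)=w(\theta)^\top\nabla\ell_s(\theta)\qquad\text{for all }s. \tag{20}$$

#### Proof of Theorem 2(i)

This is the standard Assouad argument. The start state has logit $0$ and leads to one of $d$ states, chosen uniformly. State $i$ has logit $\theta_i-\log(C-1)$, and $b=\pi_0$, so $b(1|i)=1/C$. Both actions at $i$ end the episode. Action $0$ pays $0$. Action $1$ pays $\pm1$ with mean $v_i\Delta$, where $v\in\{\pm1\}^d$ and $\Delta=\sqrt{dC/(8m)}\le1/2$.

Condition (20) holds with $w=\Delta v$. Since $\psi_\theta$ vanishes at the start state, the Cauchy–Schwarz inequality gives $C(\nu)\le C$.

Flipping one sign changes the law of the data by a KL divergence of at most $4m\Delta^2/(dC)=1/2$, and hence by at most $1/2$ in total variation. Averaged over $v$, the output policy therefore takes the wrong action at each state with probability at least $1/4$. Its expected suboptimality is at least $\Delta/4\ge\frac1{12}\sqrt{dC/m}$. ∎

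The other two parts use a chain of states $l_K,\dots,l_1$. At $l_k$, action $0$ ends the episode and action $1$ moves to $l_{k-1}$. The end point $l_0$ is specified in each part. For a scalar parameter $y$, let
$$Z_k(y)=1+2^{-k}(e^y-1),\qquad\ell_{l_k}=\log Z_{k-1}(y).$$
Since $1+Z_{k-1}=2Z_k$, action $1$ at $l_k$ has probability $Z_{k-1}/(2Z_k)$. The probability of reaching $l_0$ from $l_k$ is therefore
$$p_k(y)=\frac{2^{-k}e^y}{Z_k(y)}=\frac{\partial}{\partial y}\log Z_k(y). \tag{21}$$
In particular, $p_K(y)=\sigma(y-y_0)$, where $y_0=\log(2^K-1)$.

#### Proof of Theorem 2(ii)

Let $K=H-2$, $\theta=(x,y,z)$ and $G(z)=\log((1+e^z)/2)$, so that $G'=\sigma$. Fix smooth functions $\chi_0,\chi_1:\mathbb R\to[0,1]$. The first equals $1$ for $x\le2$ and $0$ for $x\ge3$. The second equals $0$ for $x\le3$ and $1$ for $x\ge4$.

In addition to the chain, both MDPs contain the following states. Rewards not listed are zero.

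| State | Logit | Effect of action $a$ |
|---|---|---|
| $S_0$ | $0$ | Move uniformly to $s_x$, $s_y$, $s_z$ or $l_K$ |
| $s_x$ | $x$ | Terminate |
| $s_y$ | $G(z)+\chi_0(x)\tanh(y-G(z))$ | Move to $s_z$ if $a=1$, otherwise terminate |
| $s_z$ | $z$ | Pay $a$ and terminate |
| $s_\pm$ | $z\pm\chi_1(x)$ | Pay $a$ and terminate |

The MDPs $\mathcal M_+$ and $\mathcal M_-$ differ only in that $l_0=s_\pm$ in $\mathcal M_\pm$. The policy $b=\pi_0$ is uniform. Episodes have at most $H$ steps, and all logits have gradients bounded by an absolute constant.

*Compatibility.* The value of $g_s$ is $0$ at $S_0$ and $s_x$, and $1$ at $s_z,s_+,s_-$. It is $\sigma(z)$ at $s_y$, and $p_{k-1}(y)\,\sigma(z\pm\chi_1(x))$ at $l_k$. Take
$$w=\big(0,\ \sigma(z\pm\chi_1(x)),\ 1\big).$$
Condition (20) holds on the chain by (21). At $s_y$,
$$w^\top\nabla\ell_{s_y}=\sigma(z)+\chi_0(x)\tanh'(y-G(z))\big(\sigma(z\pm\chi_1(x))-\sigma(z)\big)=\sigma(z),$$
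because $\chi_0\chi_1=0$. At the remaining states, (20) is immediate.

*Coverage.* If $D(\pi_\theta,b)\le1$, every logit lies in $[-2,2]$. Since $\ell_{l_1}=y$, this gives $|x|,|y|,|z|\le2$, and so $\chi_0(x)=1$. We have $\psi_\theta(s,a)=(a-\frac12)\ell_s$, and hence
$$\|\psi_\theta\|_b^2\ge\tfrac1{16}\big(x^2+z^2+\ell_{s_y}^2\big).$$
Since $|G(z)|\le|z|$ and $|\tanh v|\ge|v|/5$ for $|v|\le4$, we get $|y|\le5|\ell_{s_y}|+6|z|$. Thus $\|\theta\|\le c\|\psi_\theta\|_b$.

Each state is visited at most once, and (21) gives $|\log Z_k(y)|\le e^42^{-k}|y|$ for $|y|\le2$. Therefore $|\langle\rho^\nu,\psi_\theta\rangle|\le\frac12\sum_s|\ell_s|\le c\|\theta\|$. It follows that $C(\nu)\le c$ for every $\nu$.

*Indistinguishability.* The difference between the two objectives is
$$\tfrac14\,p_K(y)\big(\sigma(z+\chi_1(x))-\sigma(z-\chi_1(x))\big).$$
At $\theta^\dagger=(4,y_0,0)$ it equals $\frac18\tanh\frac12$, and its derivative in $y$ equals $\frac1{16}\tanh\frac12$. Both exceed $2/100$, so an estimate accurate to $1/100$ identifies the MDP.

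An episode of $b$ reaches $l_0$ with probability $2^{-H}$. The two laws of the data are thus within $m2^{-H}\le1/4$ in total variation. The two error probabilities sum to at least $3/4$. ∎

#### Proof of Theorem 2(iii)

Use the chain alone, with $K=H$, start state $l_K$ and parameter $\theta=y-y_0\in[-3,3]$. Reaching $l_0$ ends the episode and pays $\pm1$ in $\mathcal M_\pm$. By (21), condition (20) holds with $w=\pm1$, and $L=1$.

Relative to the uniform policy, the likelihood of an episode is $e^y/Z_K$ if it reaches $l_0$, and $1/Z_K$ otherwise. Hence $F(\theta)=\sigma(\theta)\sigma(-\theta)\ge1/25$. The parameter $\theta=\pm3$ has suboptimality $\sigma(-3)<0.05$ in $\mathcal M_\pm$.

A policy that reaches $l_0$ with probability $p$ has suboptimality $1-p$ in $\mathcal M_+$ and $p$ in $\mathcal M_-$. The two laws of the data are again within $1/4$ in total variation. The two expected suboptimalities therefore sum to at least $3/4$. ∎

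## 6 Conclusions and future work

A compatible policy class that contains the behavior policy can be optimized globally from that policy's episodes, with polynomial dependence on the horizon. The class itself supplies both the critics and the functions needed to test them. This remains true when evaluating some of its members requires exponentially many episodes.

Several questions remain open. OffP-PLR searches grids whose size is exponential in $d$, and an oracle-efficient version would be valuable. We have not determined the optimal dependence on $H$ or $\eta$, or whether a mean-square compatibility error suffices. Finally, Theorem 2(iii) does not settle whether (A4) can be removed when the behavior policy has bounded concentrability for all policies.
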